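# A Tight Θ(log n / log log n) Approximation for Transaction Scheduling in Doubling Networks with Arbitrary Object Homes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual-flow model, transactions and shared objects both travel through a network, and a transaction executes when it meets all of its objects at one node. We determine how well the communication cost of a batch can be approximated in $n$-node networks of constant doubling dimension, when objects may start at different nodes and a node may hold any number of transactions. First, we give a deterministic polynomial-time scheduler, with global knowledge of the batch, whose approximation ratio is $O(\log n/\log\log n)$. The ratio does not depend on the number $k$ of objects per transaction, whereas earlier bounds were linear in $k$. Second, we show that this ratio is optimal: for infinitely many $n$ there is a fixed $n$-node network of constant doubling dimension on which approximation within $\Omega(\log n/\log\log n)$ is NP-hard. We also obtain, for every $k$, an $O(\log n)$ approximation on general graphs and a $6$ approximation on trees.

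## 1 Introduction

A transaction in a distributed system often needs data stored at several remote nodes. The system can ship the data to the transaction, ship the transaction to the data, or bring them together somewhere in between. The *dual-flow* model [4] allows all three choices. Moving an object costs $\alpha$ per unit of distance, moving a transaction costs $\beta<\alpha$, and the goal is to execute a given batch at minimum total cost.

The difficulty comes from transactions that access several objects. Each object would like its transactions to lie along one short route, but a transaction has to pick a single node that suits all of its objects. Busch *et al.* [4] gave an $O(k)$ approximation on trees, where $k$ bounds the number of objects per transaction. Adhikari, Busch and Poudel [1] considered networks of constant doubling dimension, with all objects starting at one node. They state ratios of $O(k\log D)$ and $O(k\log n\log D)$, where $D$ is the diameter, and ask for an extension to general graphs. These works leave open whether the factor $k$, or any logarithmic loss, is necessary.

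We settle both questions for arbitrary initial positions. The factor $k$ can be removed, and the best possible ratio in doubling networks is $\Theta(\log n/\log\log n)$ unless P = NP.

| Source | Network | Communication cost approximation |
|---|---|---|
| Busch *et al.* [4] | Tree | $O(k)$ |
| Adhikari *et al.* [1] | Doubling, common object home | $O(k\log D)$, $O(k\log n\log D)$ |
| **This paper** | Tree | $6$ |
| **This paper** | Doubling | $O(\log n/\log\log n)$, with matching hardness |
| **This paper** | General graph | $O(\log n)$ |

*Table 1: Results for multiple objects. Our results allow arbitrary homes and any number of transactions per node.*

**Contributions.** All our algorithms are deterministic, run in polynomial time, and know the whole batch.

- For constant doubling dimension, we give an $O(\log n/\log\log n)$ approximation for every $k$ and arbitrary homes (Theorem 6). The ratio is also $O(\log D/\log\log D)$.
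- We give an $O(\log n)$ approximation on general graphs and a $6$ approximation on trees (Theorem 8).
- We prove NP-hardness within $\Omega(\log n/\log\log n)$ on each network of an infinite family with unit weights, degree at most $8$ and bounded doubling dimension (Theorem 14). The hard batches have $k\le\operatorname{polylog} n$, objects with different homes, and an unbounded number of transactions per node.
- If each node holds at most one transaction and objects may have different homes, a $(\log n)^c$ approximation remains impossible for some $c>0$, unless NP has quasi-polynomial-time algorithms (Corollary 15).

**Techniques.** The algorithm solves a linear program and moves each transaction to a nearby leader in a hierarchy whose scales grow by a factor $B=(\log n)^{\Theta(1)}$. Only $O(\log n/\log\log n)$ levels matter to any one object. However, the usual universal tour loses a factor $\log B$ at each level, which cancels the gain. We instead sort the children of each leader by a random Lipschitz potential. At most scales, a short tree looks like a single path along which the potential is nearly linear. The loss per level then drops to a constant.

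The hardness proof uses two kinds of objects. A *lane* crosses the whole network and takes part in transactions at every scale, so it cannot afford detours at most scales. A *probe* works within one window of $O(\log\log n)$ scales and cannot afford to travel far. The lanes force pairs of probes to meet near prescribed nodes, and cheap meetings of this kind encode a solution of a Label Cover instance.

**Paper Organization.** Section 2 reviews related work and Section 3 gives the model. Section 4 presents the algorithms, and Section 5 the lower bound. Section 6 concludes.

## 2 Related Work

Distributed transactional memory has been studied in the data-flow model, where only objects move [5, 14], and in the control-flow model, where only transactions move [22]. Minimizing communication in the data-flow model is closely related to universal TSP [15] and to a priori TSP with explicit scenarios. The latter is APX-hard [7] and has an $O(\log n)$ approximation through tree embeddings [23]. With one object, the dual-flow problem is within a factor $2$ of single-sink rent-or-buy network design, which has constant approximations [12].

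The closest works are [1] and [4]. The multi-object algorithm of [1] chooses meeting nodes for each object separately and then reconciles them, which costs the factor $k$. We choose them jointly. That paper also gives a fully distributed scheduler, a setting we do not treat.

Several of our tools are borrowed. The first rounding step is the filtering method of Lin and Vitter [19]. Lemma 1 is the space-filling-curve argument of Platzman and Bartholdi [20]. Sums of bump functions over colored nets go back to Assouad [3]. The principles that short curves are flat, and Lipschitz functions nearly linear, at most scales are due to Jones [16] and Dorronsoro [6]; we prove the versions we need. Section 4.2 combines a relaxation with tree embeddings, in the spirit of Kleinberg and Tardos [17]. Our hard network is a discrete Laakso space [18]. Decoding a cheap solution into short lists of labels is standard [9], and hardness that accumulates over many levels appears in the work of Halperin and Krauthgamer [13].

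## 3 Technical Preliminaries and Model

The network is a connected graph $G=(V,E,w)$ with $n$ nodes and rational edge weights at least $1$. We write $d$ for distance and $N_r(v)$ for the closed ball of radius $r$ around $v$. When convenient, we regard edges as line segments. For $Z\subseteq V$, let $\mathrm{st}(Z)$ be the minimum length of a tree in $G$ that contains $Z$. Logarithms have base $2$.

Each object $o$ has a home $v_o$. Each transaction $T$ has a home $v_T$ and a set $objs(T)$ of objects. A *schedule* consists of an execution node $x_T$ for every transaction and a total order of the transactions. Object $o$ starts at $v_o$ and visits the execution nodes of its transactions in this order, along shortest paths. Let $len(o)$ be the length of this walk. The cost of the schedule is
$$\alpha\sum_o len(o)+\beta\sum_T d(v_T,x_T),$$
and $C^*$ denotes the minimum cost.

The graph has *doubling dimension* at most $\delta$ if the nodes of every ball can be covered by $2^\delta$ balls of half the radius. We take $\delta$ to be a positive integer, and constants in Sections 3.1 and 4.1 may depend on it. A set is *$s$-separated* if its pairwise distances are at least $s$. We use two standard packing facts, often without comment.

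- An $s$-separated set of nodes in a ball of radius $r\ge s$ has $O((r/s)^\delta)$ members.
- An $s$-separated set of nodes within distance $O(s)$ of a connected set of length $\ell$ has $O(1+\ell/s)$ members.

### 3.1 Leader Hierarchy

Let $B\ge2$ be a power of two and let $s_i=B^i$. Put $V_0=V$, and let $V_{i+1}$ be a maximal $s_{i+1}$-separated subset of $V_i$. The members of $V_i$ are the *leaders of level $i$*. The *parent* of such a leader is a nearest member of $V_{i+1}$, which is at distance less than $s_{i+1}$. Treating leaders of different levels as distinct gives a tree $H_B$. A node is within $2s_i$ of its ancestor at level $i$. Levels with $s_i>D$ have one leader, and only the first of them needs to be stored.

The *base order* of $V$ is a fixed depth-first order of the leaves of $H_2$.

**Lemma 1.** *Let $s\ge1$ be a power of two, and let $Y$ be an $s$-separated set of nodes within distance $O(s)$ of a path of length at most $\ell$, where $\ell\ge s$. Visiting $Y$ in the base order takes length $O(\ell\log(2\ell/s))$.*

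*Proof.* There are $O(\ell/s)$ steps, each of length $O(\ell)$. Let $\rho\ge s$ be a power of two. The set $Y$ has $O(1+\ell/\rho)$ ancestors at scale $\rho$ in $H_2$, and the descendants of each are consecutive in the base order. Hence $O(1+\ell/\rho)$ steps are longer than $4\rho$. Sum over $\rho$. ∎

### 3.2 Linear Relaxation

Give each transaction a probability distribution $\mu_T$ on $V$, and each object edge capacities $y_o\ge0$. Write $\partial U$ for the set of edges leaving $U$. We require
$$y_o(\partial U)\ge\mu_T(U)\qquad\text{for all } o\in objs(T),\ U\subseteq V\setminus\{v_o\}.\tag{1}$$
Set $L_o=\sum_e w(e)y_o(e)$ and $C_T=\sum_v\mu_T(v)d(v_T,v)$, and minimize $\alpha\sum_oL_o+\beta\sum_TC_T$.

Every schedule gives a feasible solution, so the optimum is at most $C^*$. Constraint (1) says that $y_o$ supports a flow from $v_o$ to the demands $\mu_T$. The program is therefore solvable in polynomial time. Fix an optimal solution, and let $N_{r_T}(c_T)$, with $c_T\in V$, be a smallest ball of $\mu_T$-mass at least $2/3$.

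**Lemma 2.** *For every $T$ and $o\in objs(T)$,*
$$r_T\le3\min\{C_T,L_o\},\qquad d(v_T,c_T)\le6C_T,\qquad d(v_o,c_T)\le6L_o.$$
*For every object $o$ there is a set of nodes $Z\ni v_o$ with $\mathrm{st}(Z)\le8L_o$ such that $d(c_T,Z)\le4r_T$ for all $T$ accessing $o$.*

*Proof.* Integrating (1) over the complements of balls around $v_o$ gives $\sum_v\mu_T(v)d(v_o,v)\le L_o$. By Markov's inequality, $N_{3L_o}(v_o)$ and $N_{3C_T}(v_T)$ have mass at least $2/3$. Both therefore meet $N_{r_T}(c_T)$, and the displayed bounds follow.

Scan the transactions of $o$ by nondecreasing $r_T$. Keep $T$ if $d(c_T,v_o)>2r_T$ and $d(c_T,c_{T'})>2r_T+2r_{T'}$ for every $T'$ kept earlier. Let $Z$ consist of $v_o$ and the kept centers. Then $d(c_T,Z)\le4r_T$ for every scanned $T$.

The kept balls $N_{2r_T}(c_T)$ avoid $v_o$ and are disjoint, also when edges are viewed as segments. Thus
$$\tfrac23\sum_{T\text{ kept}}r_T\le\sum_{T\text{ kept}}\int_{r_T}^{2r_T}y_o(\partial N_\rho(c_T))\,d\rho\le L_o.$$
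For each kept $T$ and each node $v\in N_{r_T}(c_T)$, add an edge $vc_T$ of length $d(v,c_T)$ and capacity $\mu_T(v)$. Every cut separating $Z$ now has capacity at least $2/3$, and the capacities cost at most $\frac52L_o$ in total. If capacities give every cut separating $Z$ value at least $1$, then $\mathrm{st}(Z)$ is at most twice their cost [10]. Hence $\mathrm{st}(Z)\le2\cdot\frac32\cdot\frac52L_o\le 8L_o$. ∎

## 4 Global-Aware Scheduling

### 4.1 Constant Doubling Dimension

Let $B$ be the smallest power of two that is at least $\max\{16,(\log n)^{1/(8\delta+4)}\}$, and let $K=\lceil\sqrt{\log n}\rceil$. We group the levels of $H_B$ into *epochs*. Epoch $j$ consists of the levels $jK\le i<(j+1)K$ and has *radius* $R=s_{(j+1)K}$.

Each epoch has a potential, defined as follows. For $0\le t<\log B$, choose a maximal $(R/2^t)$-separated set $U_t\subseteq V$. Color it greedily with $O(2^{\delta t})$ colors so that members within distance $6R$ have different colors. Different values of $t$ use disjoint palettes, and all epochs use the same palettes. A *seed* assigns a number in $\{1/B,2/B,\dots,1\}$ to each of the $O(B^\delta)$ colors. Let $\xi_t(q)$ be the number assigned to the color of $q\in U_t$. The potential is
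$$f(x)=\sum_{0\le t<\log B}2^{-(\delta+1)t}\sum_{q\in U_t}\xi_t(q)\max\{0,\,2R-d(x,q)\}.$$
At any point, $O(2^{\delta t})$ terms of the inner sum are nonzero. So $f$ is $O(1)$-Lipschitz for every seed.

> **Algorithm 1: PotentialSweep**
> 1. Solve the linear relaxation and compute every $c_T$ and $r_T$.
> 2. Let $i_T$ be the least level with $r_T<s_{i_T}$. Assign $T$ to the ancestor $x_T$ of $c_T$ at level $i_T$ of $H_B$.
> 3. For each seed:
>    - (a) Sort the children $x$ of each leader of level $i+1$ by $\lfloor f(x)/s_i\rfloor$, where $f$ is the potential of the epoch containing $i$. Break ties by the base order.
>    - (b) Order the transactions by a preorder traversal of $H_B$.
> 4. Return the cheapest schedule found.

There are $B^{O(B^\delta)}=O(n)$ seeds, so the algorithm runs in polynomial time.

**Analysis.** We bound the expected cost for a uniformly random seed. If $i_T=0$ then $x_T=c_T$, and otherwise $s_{i_T}\le Br_T$. By Lemma 2,
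$$d(v_T,x_T)\le6C_T+2Br_T\le7B\,C_T.\tag{2}$$

Fix an object $o$. If $L_o<1/6$, Lemma 2 shows that all its transactions execute at $v_o$. Otherwise put $L=8L_o\ge1$ and take $Z$ from Lemma 2. Let $m$ be the least level with $s_m>L$, and define
$$X_i=\{x\in V_i: d(x,Z)\le6s_i\},\qquad 0\le i\le m.$$
Every transaction of $o$ has $s_{i_T}\le BL$, so $i_T\le m$, and it has $x_T\in X_{i_T}$. For $i<m$, the parent of a member of $X_i$ lies in $X_{i+1}$. Also $|X_i|=O(1+L/s_i)$.

Call $p\in X_{i+1}$ an *$i$-parent* if it has a child in $X_i$. From now on, "children" means children in $X_i$. Let $cost(p)$ be the length of the closed walk from $p$ through its children in sorted order. The set $X_m$ has $O(1)$ members, all within $O(BL)$ of $v_o$. The triangle inequality gives
$$len(o)\le O(BL)+\sum_{i<m}\ \sum_{i\text{-parents }p}cost(p).\tag{3}$$
Charging $2s_{i+1}$ to each child gives the crude bounds
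$$cost(p)=O(B^\delta s_{i+1}),\qquad \sum_{i\text{-parents }p}cost(p)=O(\min\{BL,\ n\,s_{i+1}\}).\tag{4}$$

To improve on (4), let $Z_0=Z$, and let $Z_{j+1}$ be a maximal $s_{(j+1)K}$-separated subset of $Z_j$. Every node of $Z$ is within $2s_{jK}$ of $Z_j$. The numbers $\Delta_j=\mathrm{st}(Z_j)-\mathrm{st}(Z_{j+1})$ are nonnegative and sum to at most $L$.

For the next three lemmas, fix an epoch $j$ of radius $R\le L$, and write $\Delta=\Delta_j$. Let $\Gamma$ be a shortest tree containing $Z_j$, and let $\Gamma'$ be its minimal subtree containing $Z_{j+1}$. We have $|Z_{j+1}|=O(L/R)$.

Cut $\Gamma'$ at the nodes of $Z_{j+1}$, at its branch nodes, and at $O(L/R)$ further nodes, so that every piece is a single edge or a path of length at most $R$. Call the cut nodes *joints*, and the pieces of length at most $R$ *arcs*. There are $O(L/R)$ of each. Parametrize each arc $A$ by length as $A(\theta)$, $0\le\theta\le|A|$. Let $\Delta_A$ be $|A|$ minus the distance between its ends. Replacing arcs by shortest paths keeps $Z_{j+1}$ connected, so
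$$|\Gamma\setminus\Gamma'|\le\Delta,\qquad \sum_A\Delta_A\le|\Gamma'|-\mathrm{st}(Z_{j+1})\le\Delta.\tag{5}$$

For a level $i$ of the epoch, write $s=s_i$ and $S=s_{i+1}$. A *block* of this level is a subarc whose ends are at consecutive multiples of $B^\delta S$. An $i$-parent $p$ is *regular* if some subarc $J_p$ of length $40S$ lies inside a block and has every child of $p$ within distance $9s$. We fix one such $J_p$. None of this depends on the seed.

**Lemma 3.** *The irregular parents of the epoch cost $O(KL+B^{2\delta}L+KB^{\delta+1}\Delta)$ in total.*

*Proof.* Consider one level. Set aside the $i$-parents $p$ for which $N_{30S}(p)$ contains a joint, or contains length at least $s$ of $\Gamma\setminus\Gamma'$. These balls have bounded overlap, so we set aside $O(L/R+\Delta/s)$ parents.

Let $p$ be any other $i$-parent. Each child of $p$ is within $8s$ of a node of $Z_j$. Following $\Gamma$ from that node, we reach a node of $\Gamma'$ within length $s$. Call it the child's *anchor*. It is within $9s$ of the child and within $2S$ of $p$. Pick one anchor $z$. It is a node but not a joint, so it is interior to an arc. Since no joint is near, this arc contains the subarc $J$ of length $40S$ centered at $z$.

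Call $p$ *crowded* if one of its anchors $z'$ is not on $J$. In that case the tree path from $z$ to $z'$ begins with one half of $J$. Add a new edge $zz'$, of length $d(z,z')\le4S$, and delete the interior of that half. The result is a tree that still contains $Z_{j+1}$ and is shorter by at least $16S$.

A constant fraction of the crowded parents are pairwise more than $60S$ apart. Their exchanges can be made one after another, since each leaves the subarcs and anchors of the others intact. By (5), there are $O(\Delta/S)$ crowded parents.

A remaining parent is regular unless $J$ contains the end of a block or meets the final part of an arc that is not covered by blocks. There are $O(L/(B^\delta S))$ block ends, each accounting for $O(1)$ parents. There are $O(L/R)$ final parts, each accounting for $O(B^\delta)$ parents.

The level therefore has $O(B^\delta L/R+L/(B^\delta S)+\Delta/s)$ irregular parents. By (4), they cost $O(B^{2\delta}LS/R+L+B^{\delta+1}\Delta)$. Sum over the $K$ levels, using $\sum S\le2R$. ∎

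For an arc $A$, let $g(\theta)=f(A(\theta))$, extended as a constant for $\theta\ge|A|$. Let $g_i$ be the piecewise linear interpolation of $g$ at the multiples of $s_i$. Call a regular $i$-parent $p$ *straight* if, for the arc containing $J_p$,
$$\int_{J_p}(g_i'-g_{i+\delta+1}')^2\le s/B,$$
and *bent* otherwise.

**Lemma 4.** *For every seed, the bent parents of the epoch cost $O(B^{\delta+2}L)$ in total.*

*Proof.* In $L^2[0,\infty)$, the function $g_i'$ is the orthogonal projection of $g'$ onto the functions that are constant between consecutive multiples of $s_i$. These subspaces are nested, so the differences $g_i'-g_{i+1}'$ are orthogonal. Hence
$$\sum_i\|g_i'-g_{i+\delta+1}'\|_2^2\le(\delta+1)\|g'\|_2^2=O(|A|).$$
The subarcs $J_p$ of one level have bounded overlap. If $b_i$ is the number of bent $i$-parents, summing over arcs gives $\sum_i b_is_i/B=O(L)$. Now apply (4). ∎

**Lemma 5.** *At each level of the epoch, the expected total cost of the straight parents is $O(L+\Delta\log B)$.*

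*Proof.* For a block $I$, let $\sigma$ be the average slope of $g$ on $I$, and let $u=\min\{B,1+1/|\sigma|\}$. Note that $|\sigma|=O(1)$.

*Cost of one parent.* Let $p$ be straight with $J_p\subseteq I$. On $I$ we have $g'_{i+\delta+1}=\sigma$. Since $|g-g_i|=O(s)$, the Cauchy–Schwarz inequality gives, for $\theta,\theta'\in J_p$,
$$|g(\theta)-g(\theta')-\sigma(\theta-\theta')|\le O(s)+\sqrt{40S\cdot s/B}=O(s).$$
For each child $x$, choose a point $\theta(x)\in J_p$ within distance $9s$. Then $f(x)=a+\sigma\theta(x)+O(s)$ for a constant $a$.

Group the children by their key $\lfloor f(x)/s\rfloor$. The keys lie in a range of $O(1+|\sigma|B)=O(B/u)$ integers. If the keys of $x$ and $x'$ differ by $b\ge0$, then $|\theta(x)-\theta(x')|=O((b+1)us)$. For $|\sigma|>1/B$ this follows from the linear estimate, and otherwise from $|J_p|=40Bs$.

The moves between groups therefore have total length $O((B/u)\cdot us)=O(S)$. By Lemma 1, each group takes length $O(us\log 2u)$. Thus $cost(p)=O(S\log2u)$.

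*Size of the slope.* Let $A$ be the arc containing $I$. For $t<\log B$, choose $q_t\in U_t$ within $R/2^t$ of $A(0)$, and put $\psi_t(\theta)=d(A(\theta),q_t)\le2R$. Let $\tau(I)$ be the least $t$ for which $\psi_t$ has average slope at least $1/2$ on $I$. If there is none, let $\tau(I)=\log B$.

Suppose $\tau=\tau(I)<\log B$. Only net points within $3R$ of $A(0)$ contribute to $f$ on $A$, and they have distinct colors. Condition on all seed values except $\xi_\tau(q_\tau)$. Then $\sigma$ is an affine function of that value, with coefficient of magnitude at least $2^{-(\delta+1)\tau-1}$. Hence
$$\Pr[\,|\sigma|\le y\,]\le2^{(\delta+1)\tau+2}\,y+1/B.$$
Summing the probabilities for $y=1,\frac12,\dots,\frac1B$, each at most $1$, yields $\mathbb E[\log2u]=O(1+\tau(I))$. This bound is trivial when $\tau(I)=\log B$.

*Summing over blocks.* The function $\psi_t$ is $1$-Lipschitz and increases by at least $|A|-\Delta_A-2R/2^t$ along $A$. So the blocks of $A$ with $\tau(I)>t$ have total length at most $2\Delta_A+4R/2^t$. Over all arcs this is $O(\Delta+L/2^t)$. A block $I$ contains $J_p$ for $O(|I|/S)$ parents. The expected cost is therefore
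$$O\Big(\sum_I|I|\,(1+\tau(I))\Big)=O\Big(L+\sum_{t<\log B}(\Delta+L/2^t)\Big)=O(L+\Delta\log B).\qquad∎$$

**Theorem 6.** *In networks of constant doubling dimension, Algorithm 1 returns a schedule of cost $O(C^*\log n/\log\log n)$, for arbitrary homes and any number of objects per transaction.*

*Proof.* We bound (3). By (4), the levels with $s_{i+1}\le L/n$ cost $O(L)$ in total. The other levels below $m$ number $O(1+\log n/\log B)$ and lie in $O(1+K/\log B)$ epochs.

At most one of these epochs has radius greater than $L$, and by (4) it costs $O(KBL)$. By Lemmas 3–5, every other epoch $j$ has expected cost $O(KL+B^{2\delta+1}(L+K\Delta_j))$. Since $\sum_j\Delta_j\le L$,
$$\mathbb E[len(o)]=O\Big(\frac{K^2}{\log B}+B^{2\delta+1}K\Big)L=O\Big(\frac{\log n}{\log\log n}+(\log n)^{3/4}\Big)L_o.$$
Together with (2), this bounds the expected cost by $O(\log n/\log\log n)$ times the value of the relaxation. The best seed does at least as well. ∎

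Since $n=O(D^\delta)$, we also get a bound in terms of the diameter.

**Corollary 7.** *In networks of constant doubling dimension, Algorithm 1 is an $O(\log D/\log\log D)$ approximation.*

### 4.2 General Graphs

The same relaxation removes the factor $k$ in every network. We use the following result [8, 11]. Given nonnegative weights on the pairs of an $n$-point metric $d$, one can compute in polynomial time a tree on the same points, with metric $d'\ge d$, whose weighted sum of distances is $O(\log n)$ times that of $d$.

**Theorem 8.** *For arbitrary homes and any $k$, there is a polynomial-time $O(\log n)$ approximation on general graphs and a $6$ approximation on trees.*

*Proof.* Put $L_o'=\sum_{uv\in E}y_o(uv)d'(u,v)$ and $C_T'=\sum_v\mu_T(v)d'(v_T,v)$. Choose the tree so that $\alpha\sum L_o'+\beta\sum C_T'=O(C^*\log n)$. If $G$ is a tree, use $G$ itself, and this sum is at most $C^*$.

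Let $x_T$ be a median of $\mu_T$, that is, a node whose removal from the tree leaves components of mass at most $1/2$. Execute the transactions in a depth-first order of their execution nodes.

For any tree edge, the side $U$ containing $x_T$ has $\mu_T(U)\ge1/2$. Summing over the edges between $v_T$ and $x_T$ gives $d'(v_T,x_T)\le2C_T'$. If $o\in objs(T)$ and the edge separates $v_o$ from $x_T$, then (1) gives $y_o(\partial U)\ge1/2$. So the subtree spanning $v_o$ and the execution nodes of $o$ has length at most $2L_o'$. The first move of $o$ costs at most this length, and all its later moves together cost at most twice this length. Hence $len(o)\le6L_o'$. ∎

## 5 Hardness of Approximation

We reduce from Label Cover. The PCP theorem and the parallel repetition theorem [2, 21] give the following statement. For $0<\eta<1/2$, a 3SAT formula $\varphi$ can be transformed in time $|\varphi|^{O(\log(1/\eta))}$ into a list of constraints $(y,y',\mathcal R)$. Here $y\ne y'$ are variables, $\mathcal R\subseteq\Sigma\times\Sigma$ is nonempty, and the label set $\Sigma$ depends only on $\eta$ and has size $\operatorname{poly}(1/\eta)$. If $\varphi$ is satisfiable, some labeling of the variables satisfies all constraints. Otherwise no labeling satisfies more than an $\eta$ fraction.

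Let $\lambda$ be a sufficiently large power of two. The reduction will have gap $\Omega(\lambda)$. Set $Q=2^{20}\lambda^2$ and $\eta=Q^{-2}$. Let $M$ be the least power of two with $M\ge Q^3|\Sigma|$, and write $[M]=\{1,\dots,M\}$. Define
$$P=64\lambda M\sqrt Q,\qquad t_m=2^7(8\lambda M\sqrt Q)^m\quad(0\le m\le\lambda),\qquad \ell=2^h=t_\lambda.$$
The numbers $Q$, $M$ and $P$ are polynomial in $\lambda$, and $\lambda\le h=O(\lambda\log\lambda)$.

### 5.1 The Network

The nodes of $G_\lambda$ are the pairs $(z,u)$ with *column* $z\in\{0,\dots,\ell-1\}$ and *digits* $u=(u_0,\dots,u_{h-1})\in\mathbb Z_4^h$. If $z$ is an odd multiple of $2^j$, the boundary between columns $z-1$ and $z$ is a *$j$-gate*. Across a $j$-gate, we join $(z-1,u)$ to $(z,u')$ by a unit edge whenever $u$ and $u'$ agree outside digit $j$. Thus digit $j$ can change only at $j$-gates.

The graph has $n=8^h$ nodes and degree at most $8$. A *$j$-interval* is a maximal range of columns not separated by a $j$-gate. It has $2^{j+1}$ columns, except that the first and the last have $2^j$.

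**Lemma 9.** *The doubling dimension of $G_\lambda$ is bounded by an absolute constant.*

*Proof.* Split the columns into consecutive runs of $2^j$ columns. Each run contains a gate for every digit below $j$, and no other gates. So two nodes of a run that agree on all digits $\ge j$ are within distance $3\cdot2^j$. In particular, $D\le3\ell$.

For a radius $6\le\rho\le6\ell$, choose $j$ with $\rho/12<2^j\le\rho/6$. A ball of radius $\rho$ meets at most $25$ runs, so at most $24$ digits $\ge j$ vary in it. It is therefore covered by $25\cdot4^{24}$ sets of diameter at most $\rho/2$. Smaller balls have a bounded number of nodes, and larger balls need only one set. ∎

### 5.2 The Transactions

We first build an instance with weighted objects, and remove the weights at the end.

**Lanes.** A *lane* $\gamma$ is a tuple of functions $\gamma_j:\mathbb Z_P\to\mathbb Z_4$, for $0\le j<h$. It defines a left-to-right path $z\mapsto\gamma(z)$ whose digit $j$ on the $m$-th $j$-interval is $\gamma_j(m\bmod P)$. Each lane is also an object, with home $\gamma(0)$. Distance to a lane always means distance to this path.

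If $I$ is the $m$-th $j$-interval, let $\gamma^I$ be obtained from $\gamma$ by adding $1$ to $\gamma_j(m\bmod P)$. For fixed $I$, the map $\gamma\mapsto\gamma^I$ permutes the lanes.

**Frames and ports.** A *frame* $\Phi=(t,z_0,\kappa)$ consists of three choices.

- A unit $t\in\{t_0,\dots,t_{\lambda-1}\}$. The digits $j$ with $t\le2^j<t\sqrt Q$ are *free*. Their joint values form a set $\mathcal C$ of size $Q$.
- A column $z_0<\ell/2$ with $z_0\equiv t/2\pmod t$.
- A choice $\kappa$ of the functions $\gamma_j$ for all digits that are not free.

Put $z_i=z_0+it\sqrt Q$ and $r=Mt\sqrt Q$. For $0\le i\le M$ and $c\in\mathcal C$, the *port* $(i,c)$ is the node of column $z_i$ whose free digits are $c$ and whose other digits follow $\kappa$.

Distinct ports of a frame are at least $t$ apart, because changing a free digit requires crossing a gate at a multiple of $t$. Between $z_i$ and $z_{i+1}$ there is a gate for every free digit. Hence any choice of one port for each $i$ lies on a left-to-right path of length $r$.

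**Probes.** A *table* is a function $F:[M]\times\Sigma\to\mathcal C$. For every frame $\Phi$, variable $y$ and table $F$, we create an object $(\Phi,y,F)$, called a *probe*. Its home is the port $(0,0)$. The intended route for label $a$ passes through the ports $(i,F(i,a))$.

**Transactions.** Take a frame $\Phi$, a lane $\gamma$ extending $\kappa$, a constraint $(y,y',\mathcal R)$, and tables $F,F'$. The node $\gamma(z_i)$ is a port, say $(i,c_i)$. For labels $a,b$, let
$$W_{ab}=\{i\in[M]:F(i,a)=F'(i,b)=c_i\}.$$
A set $\Pi\subseteq[M]$ is *valid* if it meets $W_{ab}$ for every $(a,b)\in\mathcal R$. For each such choice and each valid $\Pi$, we create a transaction that accesses:

- the probes $(\Phi,y,F)$ and $(\Phi,y',F')$;
- the lane $\gamma$;
- every lane $\gamma^I$ for which $I$ is a $j$-interval with $2^j\ge t/32$ that meets $[z_0-\lambda r,z_0+\lambda r]$ and contains no $z_i$ with $i\in\Pi$.

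This is $O(\lambda r/t+h)=\operatorname{poly}(\lambda)$ objects. All the accessed lanes pass through $\gamma(z_i)$ for every $i\in\Pi$. Indeed, the other intervals altered in $\gamma^I$ are at least $(P-1)t/16>2\lambda r$ columns away from $I$.

**Weights.** A *random probe* is drawn by choosing $t$, $z_0$, $\kappa$, a constraint, one of its two variables, and a table, each uniformly. The *value* of a schedule is the following weighted sum of walk lengths:
$$\mathrm{val}=\mathbb E_{\text{uniform lane }\gamma}\big[len(\gamma)/\ell\big]+\mathbb E_{\text{random probe }o}\big[len(o)/r\big].$$

**Analysis.** The satisfiable case is direct.

**Lemma 10.** *If $\varphi$ is satisfiable, some schedule has value at most $2$.*

*Proof.* Fix a satisfying labeling. If the two variables of a transaction have labels $a$ and $b$, execute it at $\gamma(z_i)$ for some $i\in\Pi\cap W_{ab}$. Order all transactions by column. Each lane visits nodes of its own path from left to right, and so travels at most $\ell$. Each probe does the same on the route of its label, and travels at most $r$. ∎

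For the converse, fix a schedule of value at most $\varepsilon\lambda$, where $\varepsilon$ is a small absolute constant. For a power of two $\rho$, a *$\rho$-stray* of a lane is a node visited by that object at distance between $\rho/32$ and $\rho$ from the lane.

Given $t$, $z_0$ and $\gamma$, call an index $i\in[M]$ *spoiled* if, for some power of two $\rho\in[t/2,2\lambda r]$, one of the following lanes has a $\rho$-stray within $\rho$ columns of $z_i$:

- the lane $\gamma$;
- a lane $\gamma^I$, where $I$ is a $j$-interval with $2^j\in\{\rho/16,\rho/8\}$ that meets $[z_i-\rho,z_i+\rho]$.

For each $\rho$, this list has at most $30$ lanes.

**Lemma 11.** *If $t$, $z_0$ and $\gamma$ are chosen uniformly, each index is spoiled with probability $O(\varepsilon)$.*

*Proof.* Let $e_\rho(\gamma)$ count the edges used by the object $\gamma$ whose ends are both at distance between $\rho/64$ and $2\rho$ from the lane. An edge is counted for at most $8$ values of $\rho$, so $\sum_\rho e_\rho(\gamma)\le8\,len(\gamma)$.

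Fix $t$, $\gamma$ and $\rho\ge t/2\ge64$. Choose a maximal set of $\rho$-strays of $\gamma$ whose columns are pairwise more than $\rho$ apart. From each one, follow a simple path of used edges toward the home for $\rho/64$ steps. These paths are disjoint, and $e_\rho(\gamma)$ counts their edges. So at most $64e_\rho(\gamma)/\rho$ strays are chosen.

A column within $\rho$ of any $\rho$-stray is within $2\rho$ of a chosen one. Each chosen stray accounts for at most $6\rho/t$ such columns congruent to $t/2$ modulo $t$. The column $z_i$ is uniform on $\ell/(2t)$ columns of this residue class. So it is within $\rho$ of a $\rho$-stray of $\gamma$ with probability at most $768\,e_\rho(\gamma)/\ell$.

For fixed $t$ and $z_0$, every lane in the list is uniformly distributed. The ranges $[t/2,2\lambda r]$ of the $\lambda$ units are disjoint. By the union bound, $i$ is spoiled with probability at most
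$$\frac1\lambda\cdot30\cdot768\sum_\rho\frac{\mathbb E[e_\rho(\gamma)]}{\ell}=O\Big(\frac{\mathrm{val}}\lambda\Big)=O(\varepsilon).\qquad∎$$

**Lemma 12.** *Consider a transaction whose set $\Pi$ has no spoiled index and whose first probe travels at most $\lambda r$. It executes within distance $t/4$ of $\gamma(z_i)$ for some $i\in\Pi$.*

*Proof.* Let $x$ be the execution node and $z$ its column. The probe visits $x$, so $|z-z_0|\le\lambda r$. Choose $i\in\Pi$ minimizing $g=d(x,\gamma(z_i))$. Then $g\le\lambda r+r\le2\lambda r$.

Suppose $g>t/4$. Let $\rho$ be the power of two with $\rho/2<g\le\rho$, so that $\rho\in[t/2,2\lambda r]$ and $|z-z_i|\le\rho$. Every accessed lane object visits $x$, and its lane passes through $\gamma(z_i)$, within distance $\rho$ of $x$. We find an accessed lane in the list for $i$ and $\rho$ that is at distance at least $\rho/32$ from $x$. This makes $i$ spoiled, a contradiction.

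If $d(x,\gamma)\ge g/4$, the lane $\gamma$ works. Otherwise $d(x,\gamma(z))<g/2$, and hence
$$|z-z_{i'}|=d(\gamma(z),\gamma(z_{i'}))>g/2>\rho/4\qquad\text{for all }i'\in\Pi.$$
Consider the two digits $j$ with $2^j\in\{\rho/16,\rho/8\}$. Their gates are at least $\rho/16$ apart. So for one of them, every $j$-gate is at least $\rho/32$ away from $z$.

Let $I$ be the $j$-interval containing $z$. It has at most $\rho/4$ columns, so it contains no $z_{i'}$ with $i'\in\Pi$. Also $2^j\ge t/32$. Thus $\gamma^I$ is accessed and is in the list. On $I$, digit $j$ of at least one of $\gamma$ and $\gamma^I$ differs from digit $j$ of $x$. Every path from $x$ to that lane crosses a $j$-gate, and so has length at least $\rho/32$. ∎

**Lemma 13.** *There is an absolute constant $\varepsilon>0$ such that, for large $\lambda$, a schedule of value at most $\varepsilon\lambda$ exists only if $\varphi$ is satisfiable.*

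*Proof.* A probe *touches* a port of its frame if it comes within distance $t/4$ of it. Label $a$ is *heavy* for the probe $(\Phi,y,F)$ if the probe touches $(i,F(i,a))$ for at least $M/4$ indices $i\in[M]$.

Choose $t$, $z_0$, $\gamma$, a constraint $(y,y',\mathcal R)$, and tables $F,F'$ uniformly. They determine a frame $\Phi$ and two probes. Let $A_a$ be the set of indices $i$ for which the first probe touches $(i,F(i,a))$. Define $A'_b$ in the same way for the second probe. Consider the following events.

1. Both probes travel at most $\lambda r$.
2. At most $M/4$ indices are spoiled.
3. In each of the two tables, any two distinct labels have equal entries at no more than $2M/Q$ indices.
4. For all $a,b$, we have $|W_{ab}|\ge0.9M/Q^2$. Moreover, each of $A_a$, $A'_b$ and the set of spoiled indices, if it has size at most $M/4$, contains at most $0.3M/Q^2$ members of $W_{ab}$.

Events 1 and 2 fail with probability $O(\varepsilon)$, by Markov's inequality and Lemma 11.

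For event 4, the spoiled set is determined by $t,z_0,\gamma$. Given these, the indices belong to $W_{ab}$ independently with probability $Q^{-2}$. The set $A_a$ is determined by $\Phi$, the constraint and $F$. Given these, the values $c_i$ are independent and uniform, because for each free digit $j$ the columns $z_i$ lie in $j$-intervals whose numbers are distinct modulo $P$. So again the indices belong to $W_{ab}$ independently with probability $Q^{-2}$. The same holds for $A'_b$.

By Chernoff bounds, events 3 and 4 fail with probability $O(|\Sigma|^2)e^{-\Omega(M/Q^2)}$, which tends to $0$ as $\lambda$ grows. For small $\varepsilon$ and large $\lambda$, all four events hold with probability at least $1/2$. Assume that they do.

*Each probe has fewer than $Q/8$ heavy labels.* The open balls of radius $t/2$ around the ports are disjoint. A probe touching two or more ports uses length at least $t/4$ in the ball of each. So it touches at most $4\lambda r/t=MQ/256$ ports. On the other hand, by event 3 and inclusion–exclusion, $Q/8$ heavy labels would give at least
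$$\frac Q8\cdot\frac M4-\binom{Q/8}{2}\frac{2M}{Q}\ge\frac{MQ}{64}$$
touched ports.

*Some $(a,b)\in\mathcal R$ has $a$ heavy for the first probe and $b$ heavy for the second.* Suppose not. Let $\Pi$ consist of the unspoiled indices $i$ for which $\gamma(z_i)$ is not touched by both probes. For each $(a,b)\in\mathcal R$, one of $A_a$ and $A'_b$ has size less than $M/4$. By events 2 and 4, $W_{ab}$ has an unspoiled index outside that set, and this index is in $\Pi$. So $\Pi$ is valid and its transaction exists. By Lemma 12, both probes touch $\gamma(z_i)$ for some $i\in\Pi$, contrary to the definition of $\Pi$.

These two conclusions depend only on $\Phi$, the constraint, $F$ and $F'$. Fix a frame for which they hold with conditional probability at least $1/2$. Draw an independent table $F_y$ for every variable. Label $y$ with a uniformly random heavy label of $(\Phi,y,F_y)$, or arbitrarily if there is none. The expected fraction of satisfied constraints is at least $\frac12(8/Q)^2>\eta$. Hence $\varphi$ is satisfiable. ∎

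**Theorem 14.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large power of two $\lambda$, it is NP-hard to approximate the minimum communication cost within $c\log n/\log\log n$ on the fixed $n$-node network $G_\lambda$, when objects may have different homes and a node may hold any number of transactions. This holds for $k\le\operatorname{polylog} n$, with $\alpha$ and $\beta$ part of the input.*

*Proof.* Write $\mathrm{val}=\frac1N\sum_on_o\,len(o)$ with positive integers $n_o$. For $N$ we can take $2\lambda\ell^2\,4^{Ph}Q^{M|\Sigma|}$ times the number of constraints. Replace each object $o$ by $n_o$ copies. Replace each transaction by one transaction for every way of choosing one copy of each of its objects. Give the transactions arbitrary homes. Set $\beta=1$, and let $\alpha$ be the number of transactions times the diameter. Then all transaction movement together costs at most $\alpha$.

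If $\varphi$ is satisfiable, let every copy follow its original in the schedule of Lemma 10. The cost is at most $2\alpha N+\alpha\le3\alpha N$.

Otherwise, take any schedule and keep the copy of each object that travels least. The transactions on these copies form a schedule of the weighted instance, with no longer walks. By Lemma 13, the cost of the original schedule exceeds $\varepsilon\lambda\alpha N$.

The gap is $\varepsilon\lambda/3$. Since $\log n=3h$ and $\lambda\le h=O(\lambda\log\lambda)$, the gap is $\Omega(\log n/\log\log n)$, and $k=\operatorname{poly}(\lambda)\le\operatorname{polylog}n$. The reduction takes time $|\varphi|^{\operatorname{poly}(\lambda)}$, which is polynomial for fixed $\lambda$. ∎

**Corollary 15.** *There is a constant $c'>0$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}})$. No polynomial-time algorithm achieves ratio $(\log n)^{c'}$ on networks of constant doubling dimension with arbitrary object homes, even if each node holds at most one transaction.*

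*Proof.* Take $\lambda=\Theta(\log|\varphi|)$. Attach to one node of $G_\lambda$ a path with a separate home for each transaction, and define $\alpha$ using the new diameter. The doubling dimension remains bounded. Moving all executions on the path to the attachment node lengthens no object's walk, so the gap is still $\Omega(\lambda)$. The new instance has size $2^{\operatorname{poly}(\lambda)}$, so the gap exceeds $(\log n)^{c'}$ for a small constant $c'$. ∎

## 6 Conclusions

For batches with arbitrary object homes and any number of transactions, the best polynomial-time approximation ratio for dual-flow communication cost in doubling networks is $\Theta(\log n/\log\log n)$, unless P = NP. No dependence on the number of objects per transaction is needed, either there or in general graphs.

The matching lower bound uses different homes, a growing $k$, and many more transactions than nodes. It does not exclude better ratios when all objects start at one node, when $k$ is constant, or when the batch has size polynomial in $n$. It would also be interesting to achieve the ratio of Theorem 6 with a fully distributed scheduler.
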